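\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
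\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\diag}{diag}

\title{One-Layer Transformer Provably Trades Accuracy for Loss\\
When Learning Multiclass One-Nearest Neighbor in Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer transformer with an argmax head and a frozen value matrix is known
to learn the multiclass one-nearest-neighbor rule. We show that, under cross
entropy, training the value matrix makes it learn this rule more slowly. With
frozen values, the excess loss and the argmax error after $t$ gradient steps are
of order $t^{-1/3}$ and $t^{-2/3}$. With values trained after a warm-up, they
are of order $t^{-3/7}$ and $t^{-4/7}$. We determine all four leading constants.
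The exponent $3/7$ breaks the one-third law proposed for models with several
softmax functions. Lower bounds that hold for all weights show that no method
satisfying a standard descent condition improves on $3/7$, or makes the two
exponents sum to more than one.
\end{abstract}

\section{Introduction}

Nearest-neighbor prediction is one of the few nonparametric tasks on which the
training of softmax attention can be followed rigorously. \citet{li} showed that
gradient descent teaches one attention layer the binary one-nearest-neighbor
(1-NN) rule in context, and \citet{aw} extended this to $K$ classes with the
simplex encoding and an argmax head.

Both analyses use the square loss and freeze the value matrix at the identity.
For that loss the restriction is natural, since the identity is the correct
value matrix once attention is sharp. \citet{aw} also experiment with cross
entropy, and there the situation is different. Frozen values confine the logits
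to a simplex, so the loss cannot approach zero. Scaling up the value matrix
removes this floor, but the argmax head does not see the scale. Does training the
value matrix help the classifier?

In this work, we prove that it eventually hurts, by a polynomial factor. The
step size $\gamma_t$ of the value matrix determines the rates as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
value step size & excess cross entropy & argmax error\\
\hline
$\gamma_t=0$ & $t^{-1/3}$ & $t^{-2/3}$\\
$\gamma_t\asymp t^{-b}$, \ $2/7<b<2/3$ & $t^{-(2-b)/4}$ & $t^{-(2+b)/4}$\\
$\gamma_t$ a positive constant after warm-up & $t^{-3/7}$ & $t^{-4/7}$\\
\hline
\end{tabular}
\end{center}
The reason is that the argmax head errs only when at least \emph{three} examples
are nearly equidistant from the query, so that two can outvote the nearest. Near
ties between just \emph{two} examples cause no errors, yet they supply most of
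the gradient that sharpens attention. A growing value matrix reduces their loss
without correcting any prediction, and so weakens that gradient.

\section{Related works}

\subsection{Transformers and nearest neighbors}
\citet{li} introduced the task and its reduction to two scalar parameters.
\citet{aw} state an $O(1/\log t)$ bound for the multiclass square loss, through
an identity relating it to the binary loss, and leave cross entropy open.
\citet{wu} treat several neighbors using chain-of-thought. For the square loss
with frozen values, they prove convergence and show that the ratio of the two
attention parameters tends to $2$ in absolute value. We find the same ratio, and
our compactness and barrier arguments resemble theirs. \citet{yoon} study
multiclass cross entropy for linear attention, also with frozen values. Our
proofs use no results from these papers.

\subsection{The one-third law}
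\citet{liu1} and \citet{kuhn} observed that a softmax fitting hard targets at
inverse temperature $\xi$ has loss of order $1/\xi$, coming from near ties, and
that this leads to a $t^{-1/3}$ decay. Our frozen-value rate is an instance of
their mechanism. From experiments and a leading-order expansion, \citet{liu2}
conclude that the contributions of several such softmax functions add, so that
the total loss cannot decay faster than $t^{-1/3}$. Their theorem on a single
softmax is consistent with our results, but the general rule is not. In our
model the inverse temperatures of the attention and output softmax multiply, and
ties of higher order enter the leading term.

\subsection{Joint training of attention and values}
\citet{vashisht} show that attention is sharper when the key--query weights
learn faster than the value weights, and \citet{han} show that attention can lag
behind the output layer. We find an effect in the same direction, strong enough
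to change the exponent of the classification error, and we prove matching lower
bounds.

\section{Setup and assumptions}

Fix the context length $N\ge3$, the dimension $d\ge3$ and the number of classes
$K\ge2$. Constants $c,C>0$ may depend on these and on the training
hyperparameters. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if
$c\le a/b\le C$ eventually.

\subsection{Problem Setup}
A prompt contains examples $(\bfx_j,c_j)\in\mathcal S^{d-1}\times[K]$ for
$j\in[N]$, and a query $\bfx_{N+1}\in\mathcal S^{d-1}$. The target is $c_{i^*}$,
where $\bfx_{i^*}$ is the example closest to the query.

\paragraph{Prompt embedding.}
As in \citet{aw}, class $k$ has the simplex code $\bfu_k=\bfe_k-\one/K$
\citep{mroueh}. The tokens are $\bfh_j=[\bfx_j;\bfu_{c_j};0]$ for $j\in[N]$ and
$\bfh_{N+1}=[\bfx_{N+1};\zero;1]$.

\paragraph{Model.}
The parameters are the key--query matrix $\W\in\bbR^{(d+K+1)\times(d+K+1)}$ and
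the label rows $\V\in\bbR^{K\times(d+K+1)}$ of the value matrix. The logits are
\[
\bell=\V\,\frac{\sum_{j=1}^{N+1}\exp(\bfh_j^\top\W\bfh_{N+1})\,\bfh_j}
{\sum_{j=1}^{N+1}\exp(\bfh_j^\top\W\bfh_{N+1})}.
\]
The prediction $\hat c$ is the index of the largest logit, with ties resolved in
favor of the smallest index. Fixing $\V=[\zero,\I_K,\zero]$ gives the model of
\citet{aw}.

\subsection{Assumptions on training}
We keep their two assumptions throughout.

\begin{assumption}[Training distribution]
The inputs $\bfx_1,\dots,\bfx_{N+1}$ are uniform on $\mathcal S^{d-1}$, the
labels $c_1,\dots,c_N$ are uniform on $[K]$, and all are independent.
\end{assumption}

\begin{assumption}[Initialization]
We start from $\W^0=\diag\{\zero,-\sigma\}$ and $\V^0=[\zero,\I_K,\zero]$, where
the scalar $\sigma$ is at least a sufficiently large constant $\sigma_0(N,d)$.
\end{assumption}

\paragraph{Training.}
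With $\lse(\bell)=\log\sum_ke^{\ell_k}$, the cross entropy and the argmax error
are
\[
L(\W,\V)=\E\big[\lse(\bell)-\ell_{c_{i^*}}\big],\qquad
\Err(\W,\V)=\bbP(\hat c\ne c_{i^*}).
\]
We train all entries of both matrices, with step sizes $\eta\in(0,1]$ and
$\gamma_t\in[0,1]$:
\[
\W^{t+1}=\W^t-\eta\nabla_\W L(\W^t,\V^t),\qquad
\V^{t+1}=\V^t-\gamma_t\nabla_\V L(\W^t,\V^t).
\]
The loss and error at step $t$ are denoted by $L_t$ and $\Err_t$.

\section{Main results}

All proofs are in the appendix. Training the values adds a single scalar, the
gain $s$, to the known two-parameter family.

\begin{lemma}[Three-parameter reduction]\label{lem:reduction}
Let $\bm\Pi=\I_K-\one\one^\top/K$. Every iterate has the form
\[
\W=\diag\{\xi_1\I_d,\ \zero_{K\times K},\ -\xi_2\},\qquad
\V=[\zero,\ \I_K+(s-1)\bm\Pi,\ \zero].
\]
\end{lemma}

Let $f(u)\propto(u(2-u))^{(d-3)/2}$ be the density of
$1+\ip{\bfx_1}{\bfx_{N+1}}$ on $(0,2)$, and let $F$ be its distribution
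function. Define
\[
\rho_k=\frac{N!}{(N-k)!}\int_0^2f^kF^{N-k}\,du,\qquad
J=\int_0^1\frac{v\log(1/v)}{(1+v)(2+v)}\,dv\approx0.0744,
\]
\[
A=\frac{K-1}{K}\cdot\frac{\pi^2\rho_2}{6},\qquad
B=\frac{K-1}{K^2}\cdot J\rho_3,\qquad
D=\frac{K-1}{K^2}\cdot\frac{\pi^2\rho_3}{12}.
\]
The loss of perfectly sharp attention at gain $s$ is
$\phi(s)=\log(1+(K-1)e^{-s})$. For frozen values we also need
\[
A_1=\frac{K-1}{K}\,\rho_2\int_0^\infty\Big[\log\Big(1+e^{-\tanh(g/2)}
+(K-2)e^{-1/(1+e^{-g})}\Big)-\phi(1)\Big]dg>0 .
\]

\begin{lemma}[Scaling law]\label{lem:scaling}
On the three-parameter family, let $\xi_1\to\infty$ with $s>0$. Then
$\Err\sim D/\xi_1^2$. If also $s\asymp\sqrt{\xi_1}$ and
$|2\xi_1-\xi_2|\le\xi_1^{1/3}$, then
\[
L\sim\frac{A}{s\,\xi_1}+\frac{B\,s}{\xi_1^2}.
\]
\end{lemma}

The first term comes from two-way near ties, and the second from confident
errors at three-way near ties. They balance at $s=\sqrt{A\xi_1/B}$, where their
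sum is $2\sqrt{AB}\,\xi_1^{-3/2}$. The number of classes enters this expression
only through the factor $(K-1)/K^{3/2}$. This is an asymptotic cross-entropy
counterpart of the factor $(K-1)/K$ in the square-loss identity of \citet{aw}.

\begin{theorem}[Convergence]\label{thm:main}
There are $t_0\in\mathbb N$ and $\gamma_*>0$, depending only on
$N,d,K,\sigma,\eta$, such that the following holds whenever
$\gamma_t\le\gamma_*$ for all $t<t_0$. We have $\xi_1^t\to\infty$,
$\xi_2^t/\xi_1^t\to2$ and $\Err_t\sim D/(\xi_1^t)^2$. Moreover:
\begin{enumerate}
\item[(a)] If $\gamma_t=0$ for all $t$, then
\[
\xi_1^t\sim\Big(\frac{3A_1\eta t}{d+4}\Big)^{1/3},\qquad
L_t-\phi(1)\sim\frac{A_1}{\xi_1^t}.
\]
Thus $L_t-\phi(1)\asymp t^{-1/3}$ and $\Err_t\asymp t^{-2/3}$.
\item[(b)] If $t^{2/7}\gamma_t\to\infty$, then
\[
\xi_1^t\sim\Big(\frac{21\sqrt{AB}\,\eta t}{2(d+4)}\Big)^{2/7},\qquad
s_t\sim\sqrt{\frac{A\xi_1^t}{B}},\qquad
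L_t\sim\frac{2\sqrt{AB}}{(\xi_1^t)^{3/2}}.
\]
Thus $L_t\asymp t^{-3/7}$ and $\Err_t\asymp t^{-4/7}$.
\item[(c)] If $\gamma_t\asymp t^{-b}$ with $2/7<b<2/3$, then
$L_t\asymp t^{-(2-b)/4}$ and $\Err_t\asymp t^{-(2+b)/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Warm-up]
Part (b) covers joint training from the first step with a small constant
$\gamma_t$. It also covers freezing $\V$ for at least $t_0$ steps and then using
$\gamma_t=\eta$. Its constants do not depend on $\gamma_t$, so an arbitrarily
small constant step size eventually causes the full slowdown.
\end{remark}

\subsection{Optimality of the Exponents}
The trade-off is not a product of the initialization, the three-parameter
family or the choice of loss.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c=c(N,d,K)>0$ such that, for all matrices $\W$ and $\V$,
\begin{equation}\label{eq:lower}
\Err(\W,\V)\ge\frac{c}{(1+\|\W\|_F)^2},\qquad
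L(\W,\V)\ge\frac{c}{(1+\|\W\|_F)^{3/2}}.
\end{equation}
Now let $(\W^t,\V^t)$ be any sequence, and let $\calL_t\ge0$ satisfy the descent
condition
\begin{equation}\label{eq:descent}
\|\W^{t+1}-\W^t\|_F^2\le C\,(\calL_t-\calL_{t+1})\quad\text{for all large }t.
\end{equation}
\begin{enumerate}
\item[(a)] If $\calL_t=O(t^{-a})$ with $0<a<1$, then
$\Err_t=\Omega(t^{-(1-a)})$.
\item[(b)] If $\calL_t=L_t$, then $\limsup_{t\to\infty}t^{3/7}L_t>0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:descent} is the usual sufficient-decrease inequality of
gradient descent with bounded step sizes, and $\calL_t$ can be the excess value
of any objective. The trajectories in Theorem~\ref{thm:main}(a)--(c) satisfy it
(Lemma~\ref{lem:descent}). Hence the bound in (a) is attained for every
$a\in[1/3,3/7]$, and the exponent in (b) is attained as well.

\subsection{Behavior Under Distribution Shift and the Argmax Head}
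Call a prompt \emph{$\delta$-separated} if
$\|\bfx_j-\bfx_{N+1}\|^2\ge\|\bfx_{i^*}-\bfx_{N+1}\|^2+\delta$ whenever
$c_j\ne c_{i^*}$. Let $T(\delta)$ be the first step from which the model
classifies every such prompt correctly. For the square loss,
\citet[Corollary~1]{aw} state a sufficient time that is exponential in
$1/\delta$. For cross entropy the time is polynomial, and it is longer when the
values are trained.

\begin{corollary}[Argmax classification]\label{cor:shift}
As $\delta\to0$, in cases (a) and (b) of Theorem~\ref{thm:main} respectively,
\[
T(\delta)\sim\frac{d+4}{3A_1\eta}\Big(\frac{2\log(N-1)}{\delta}\Big)^{3}
\qquad\text{and}\qquad
T(\delta)\sim\frac{2(d+4)}{21\sqrt{AB}\,\eta}
\Big(\frac{2\log(N-1)}{\delta}\Big)^{7/2}.
\]
\end{corollary}

\section{Discussion, Limitations, and Future Work}

We have determined how fast cross-entropy training teaches one attention layer
the multiclass 1-NN rule. In all three regimes, the product of excess loss and
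argmax error is of order $1/t$. Choosing among these regimes by their loss
therefore selects the one whose error decays most slowly.

Our results are asymptotic for fixed $N,d,K$. The ratio of the errors in the two
extreme regimes grows only as $t^{2/21}$, and we do not estimate $t_0$ or the
time at which frozen values pull ahead. We have not proved that the warm-up can
be dropped when $\gamma_t=\eta$. The conditions on $N$ and $d$ are used in an
essential way: there are no three-way ties for $N=2$, and $\rho_2,\rho_3$ are
infinite for $d=2$.

Finally, we use population gradients and a single head. It would be interesting
to know whether minibatch noise or additional heads change the exponent $3/7$.

\appendix
\section{Proof of the Convergence Theorem}

We first expand the loss and its derivatives for sharp attention. We then show
that the frozen-value trajectory reaches a region where the expansions hold, and
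that no schedule $\gamma_t$ leaves this region. Facts about the sphere are
collected in Appendix~\ref{app:geometry}.

\subsection{Three-Dimensional Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Partition $\W$ and $\V=[\V_1,\V_2,\V_3]$ according to the three parts of a
token. Let $\mathbf O$ be orthogonal, $\bm\Sigma$ a permutation matrix, and
$\mathbf M=\diag\{\mathbf O,\bm\Sigma,1\}$. The isometry
$(\W,\V)\mapsto(\mathbf M\W\mathbf M^\top,\bm\Sigma\V\mathbf M^\top)$ preserves
$L$ and fixes each point of the family, so it fixes the gradient there.

Taking $\mathbf O=-\I_d$ shows that the gradients in
$\W_{12},\W_{13},\W_{21},\W_{31},\V_1$ vanish. General $\mathbf O$ shows that
the gradient in $\W_{11}$ is a multiple of $\I_d$. The blocks $\W_{22},\W_{32}$
multiply the zero label of the query and have no gradient. The gradients in
$\W_{23},\V_2,\V_3$ have columns orthogonal to $\one$, because the codes and the
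gradient of cross entropy in $\bell$ are orthogonal to $\one$. By permutation
invariance they are $\zero$, a multiple of $\bm\Pi$, and $\zero$.
\end{proof}

From now on we use the coordinates
\[
\xi=\xi_1,\qquad z=2\xi_1-\xi_2,\qquad s,
\]
and put $\theta=z/\xi$ when $\xi>0$. In this appendix the examples are sorted so
that $U_j=1+\ip{\bfx_j}{\bfx_{N+1}}$ satisfy $U_1>\dots>U_N$, and the query has
index $0$. Up to a common shift, the attention scores are $\xi U_j$ for the
examples and $z$ for the query. Let $q_0,\dots,q_N$ be the attention weights, so
that $\bell=s\sum_{j\ge1}q_j\bfu_{c_j}$. We write $\E_c$ for the average over
labels. Define
\[
H=-\partial_\xi L,\qquad G=\partial_zL,\qquad P=\xi H-zG,\qquad
Q=-s\,\partial_sL .
\]
Let $\Delta$ denote the change over one step. Since $\|\I_d\|_F^2=d$ and
$\|\bm\Pi\|_F^2=K-1$,
\begin{equation}\label{eq:updates}
\Delta\xi=\frac\eta d(H-2G),\quad\Delta\xi_2=\eta G,\quad
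\Delta z=\frac\eta d\big(2H-(d+4)G\big),\quad
\Delta s=\frac{\gamma_tQ}{(K-1)s}.
\end{equation}
The normalized norm $r=\|\W\|_F/\sqrt{d+4}$ satisfies
\begin{equation}\label{eq:norm}
(d+4)\,\Delta(r^2)=2\eta P+\eta^2\big((H-2G)^2/d+G^2\big).
\end{equation}

\subsection{Pointwise Estimates}

Let $\xi>0$, and define the scaled gaps $g_j=\xi(U_1-U_j)$ for $j\ge1$ and
$g_0=\xi U_1-z$. The class masses among the examples are
\[
\bfp=\frac{\sum_{j\ge1}e^{-g_j}\bfe_{c_j}}{\sum_{j\ge1}e^{-g_j}}.
\]
We call $p_{c_1}-p_k$, for $k\ne c_1$, the \emph{margins} of $\bfp$. For $S>0$
put $\bpi=\operatorname{softmax}(S\bfp)$ and
$\calD=\sum_{j\ge2}g_j\partial_{g_j}$, and define
\[
\Lambda=\lse(S\bfp)-Sp_{c_1},\quad
\Psi=-S\partial_S\Lambda=S\ip{\bfe_{c_1}-\bpi}{\bfp},\quad
\Upsilon=-\calD\Lambda=S\ip{\bfe_{c_1}-\bpi}{\calD\bfp}.
\]
The loss of a prompt is $\Lambda$ evaluated at $S=s(1-q_0)$. Let
$\bar g=\sum_{j\ge1}g_je^{-g_j}/\sum_{j\ge1}e^{-g_j}\in[0,N]$. We have
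$\partial_z\log(1-q_0)=-q_0$ and
$(\xi\partial_\xi+z\partial_z)\log(1-q_0)=q_0(g_0-\bar g)$. Therefore, at
$S=s(1-q_0)$,
\begin{equation}\label{eq:integrands}
L=\E\Lambda,\qquad Q=\E\Psi,\qquad G=\E[q_0\Psi],\qquad
P=\E\big[\Upsilon+q_0(g_0-\bar g)\Psi\big].
\end{equation}
For $X\in\{\Lambda,\Psi,\Upsilon\}$, let $X_k$ be the same quantity, at the same
$S$, computed from the $k$ nearest examples only. Define $\bfp^{(k)}$ and
$\bpi^{(k)}$ likewise. In particular $\Lambda_1=\phi(S)$, $\Psi_1=-S\phi'(S)$
and $\Upsilon_1=0$, so $0\le X_1\le Ce^{-S/2}$.

\begin{lemma}[Truncation]\label{lem:pointwise}
For all $S>0$ and $X\in\{\Lambda,\Psi,\Upsilon\}$, we have $\Psi_2\ge0$ and
\[
|X_2-X_1|\le
\begin{cases}Ce^{-Sg_2/8},&g_2\le1,\\ Ce^{-S/8}e^{-g_2/2},&g_2\ge1,\end{cases}
\qquad\qquad |X-X_2|\le CSe^{-g_3/2}.
\]
\end{lemma}

\begin{proof}
If $c_2=c_1$, then $X_2=X_1$ and $\calD\bfp^{(2)}=\zero$. Otherwise all margins
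of $\bfp^{(2)}$ are at least $\mu=\tanh(g_2/2)$, and
\[
\|\calD\bfp^{(2)}\|_1=\frac{g_2}{2\cosh^2(g_2/2)}\le\mu .
\]
In general $\pi_k\le e^{-S(p_{c_1}-p_k)}$ and
$\Psi=\sum_k\pi_kS(p_{c_1}-p_k)$. Hence $\Psi_2\ge0$ and
$|X_2|\le Ce^{-S\mu/2}$. This gives the first bound for $g_2\le1$, where
$\mu\ge g_2/4$. For $g_2\ge1$, all margins exceed $0.4$ on the segment from
$\bfe_{c_1}$ to $\bfp^{(2)}$, which has $\ell_1$ length at most $2e^{-g_2}$. On
it, the gradients of $\Lambda$ and $\Psi$ in $\bfp$ are $O(S(1+S)e^{-0.4S})$.
Also $|\Upsilon_2|\le CSe^{-0.4S}g_2e^{-g_2}$. This completes the first bound.

The operator $\calD$ multiplies the $j$th normalized weight by $\bar g-g_j$.
Consequently $\|\bfp-\bfp^{(2)}\|_1$ and $\|\calD\bfp-\calD\bfp^{(2)}\|_1$ are
at most $\epsilon:=Ce^{-g_3/2}$. Both $\Lambda$ and $\Psi$ are globally
Lipschitz functions of $S\bfp$. For $\Psi$ this holds because the $k$th partial
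derivative is $1_{k=c_1}-\pi_k(1+\log\pi_k-\sum_l\pi_l\log\pi_l)$. The second
bound follows for these two functions. Finally,
\[
|\Upsilon-\Upsilon_2|\le S\epsilon
+S\,\|\bpi-\bpi^{(2)}\|_\infty\,\mu\,1_{c_2\ne c_1}.
\]
If $\mu\le2\epsilon$, the last term is at most $2S\epsilon$. Otherwise all
margins are at least $\mu/2$ between $\bfp^{(2)}$ and $\bfp$, so the softmax
Jacobian is $O(e^{-S\mu/2})$ there. Then
$\|\bpi-\bpi^{(2)}\|_\infty\,\mu\le C\epsilon S\mu e^{-S\mu/2}\le C\epsilon$.
\end{proof}

\subsection{The Scaling Law}

Put $\nu=N(d-1)/2\ge3$ and $\alpha=1/(\nu-\frac12)$. We will use
\begin{equation}\label{eq:alpha}
\alpha\le\tfrac25,\qquad\tfrac45\le\alpha(\nu-1)<1<\alpha\nu .
\end{equation}
Write $\lambda=10\log\xi$ and $\theta_+=\max\{\theta,0\}$.

\begin{lemma}[Expansions]\label{lem:expansion}
The following hold as $\xi\to\infty$, uniformly over
$\frac12\le s\le3\sqrt{A\xi/B}$ and $|z|\le2\xi^{1-\alpha}$.
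\begin{enumerate}
\item[(i)] $P\asymp1/(s\xi)$ and $|Q|\le C(P+e^{-s/2})$. For fixed
$\varepsilon>0$, we have $Q\ge c_\varepsilon P$ if
$s^2\le(1-\varepsilon)A\xi/B$, and $Q<0$ if $s^2\ge(1+\varepsilon)A\xi/B$.
\item[(ii)] If $s=1$, then $P\sim A_1/\xi$ and
$L=\phi(1)+(A_1+o(1))/\xi+O(\theta_+^\nu)$. If $s\to\infty$, then
\[
P\sim\frac A{s\xi}+\frac{2Bs}{\xi^2},\qquad
L=(1+o(1))\Big(\frac A{s\xi}+\frac{Bs}{\xi^2}\Big)+O(e^{-s/2}+\theta_+^\nu).
\]
\item[(iii)] $G=O(\xi^{-7/4})$. If $z<-\lambda$, then $G=O(\xi^{-8})$. If
$z\ge2\lambda$, then $G\ge c\,\theta^{\nu-1}/\xi-C\lambda\xi^{-5/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the query token.} We split \eqref{eq:integrands} according to the
value of $g_0$, which is always $O(\xi)$.

On $\calT=\{g_0>\lambda\}$ we have $q_0\le\xi^{-10}$. Since
$|\partial_SX|\le C(1+S)$, replacing $q_0$ by $0$ changes each integrand by
$O(\xi^{-8})$.

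On $\{g_0<-\lambda\}$ we have $S\le Ns\xi^{-10}$. As $\Psi$ and $\Upsilon$ are
$O(S)$, the integrands of $Q,G,P$ are $O(\xi^{-8})$. The loss is bounded there,
and the event has probability $O(\theta_+^\nu)$ by Lemma~\ref{lem:density}.

On the band $\{|g_0|\le\lambda\}$, the variable $U_1$ lies in a subinterval of
$(0,3\xi^{-\alpha})$ of length at most $2\lambda/\xi$. By
Lemma~\ref{lem:density} and \eqref{eq:alpha},
\[
\bbP(|g_0|\le\lambda)\le C\lambda\xi^{-9/5},\qquad
\E\big[e^{-g_3/2};|g_0|\le\lambda\big]\le C\lambda\xi^{-3}.
\]
By Lemma~\ref{lem:pointwise}, each integrand is $O(\lambda(1+se^{-g_3/2}))$ on
the band, which therefore contributes $O(\xi^{-7/4})$.

These estimates give the first two claims of (iii), since the band is empty when
$z<-\lambda$. For the third, use $\Psi\ge\Psi_2-Cse^{-g_3/2}$ and $\Psi_2\ge0$
on the band, and consider the event
$\{c_2=c_1,\ \log s+1\le-g_0\le\log s+2\}$ inside it. Its probability is at
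least $c\,\theta^{\nu-1}/\xi$. On it $q_0\ge1/(N+1)$ and $1/(2+e^2)\le S\le N$,
so $q_0\Psi_2=-q_0S\phi'(S)\ge c$. This proves (iii).

We have also shown that $L,Q,P$ equal $\E[X;\calT]$, evaluated at $S=s$, for
$X=\Lambda,\Psi,\Upsilon$ respectively. The errors are
$O(\xi^{-7/4})=o(1/(s\xi))$, with an additional $O(\theta_+^\nu)$ for $L$.
Note that $\calT=\{U_1>(z+\lambda)/\xi\}$, and that this threshold tends to
zero. Decompose
\[
\E[X;\calT]=X_1\bbP(\calT)+\E[X_2-X_1;\calT]+\E[X-X_2;\calT].
\]
By Lemmas~\ref{lem:pointwise} and~\ref{lem:density}, the three terms are
$O(e^{-s/2})$, $O(1/(s\xi))$ and $O(s/\xi^2)$. The last is also $O(1/(s\xi))$.
To prove the remaining uniform claims, it suffices to consider sequences along
which $s$ has a limit $s_\infty\in[\frac12,\infty]$.

\emph{Step 2: two-way ties.} If $s_\infty<\infty$, Lemma~\ref{lem:ties} gives
\[
\xi\,\E[X_2-X_1;\calT]\to\rho_2\int_0^\infty\E_c[X_2-X_1]\,dg_2
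\qquad(S=s_\infty).
\]
For $X=\Lambda$ the limit is positive, because $c_2\ne c_1$ makes every margin
smaller than $1$. It equals $A_1$ when $s_\infty=1$. Integration by parts shows
that $X=\Upsilon$ has the same limit. The third term is $O(\xi^{-2})$, and
$Q\to-s_\infty\phi'(s_\infty)>0$. Together with
$\bbP(\calT)=1-O(\theta_+^\nu+\xi^{-7/4})$, this proves (i) and (ii) for bounded
$s$.

Suppose now that $s\to\infty$. The range $g_2\ge1$ contributes
$O(e^{-s/8}/\xi)$ to the second term. On $g_2\le1$ put $g_2=2v/s$. For fixed $v$
and $c_2\ne c_1$,
\[
\Lambda_2\to\log(1+e^{-v}),\qquad\Psi_2,\Upsilon_2\to\frac v{1+e^v}.
\]
Both limits have integral $\pi^2/12$ over $v>0$. Lemma~\ref{lem:ties}, with
$s\xi$ in place of $\xi$, yields $\E[X_2-X_1;\calT]\sim A/(s\xi)$ for all three
choices of $X$.

\emph{Step 3: three-way ties.} With three examples, another class can outweigh
$c_1$ only if $c_2=c_3\ne c_1$, which has probability $(K-1)/K^2$. In that case
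\[
\max_kp^{(3)}_k-p^{(3)}_{c_1}=m(g_2,g_3)
:=\frac{(e^{-g_2}+e^{-g_3}-1)_+}{1+e^{-g_2}+e^{-g_3}} .
\]
For almost every $(g_2,g_3)$ the largest coordinate of $\bfp^{(3)}$ is unique,
and $\bpi$ concentrates on it as $s\to\infty$ and, if $N>3$, $g_4\to\infty$.
Since $X_2$ is bounded, $(X-X_2)/s$ tends to $1_{c_2=c_3\ne c_1}$ times $m$,
$-m$ and $-\calD m$ for $X=\Lambda,\Psi,\Upsilon$ respectively. It is dominated
by $Ce^{-g_3/2}$.

Substitute $a=e^{-g_2}$ and $v=e^{-g_2}+e^{-g_3}-1$, and use the symmetry
between the two gaps. For bounded $h$ this gives
\begin{equation}\label{eq:area}
\iint\limits_{0<g_2<g_3,\ v>0}h(v)\,dg_2\,dg_3
=\frac12\int_0^1h(v)\int_v^1\frac{da}{a(1+v-a)}\,dv
=\int_0^1h(v)\frac{\log(1/v)}{1+v}\,dv .
\end{equation}
Taking $h(v)=v/(2+v)$ shows that $\iint m=J$. Integration by parts along rays
gives $\iint(-\calD m)=2J$. By Lemma~\ref{lem:ties}, $\E[X-X_2;\calT]$ is
asymptotic to $Bs/\xi^2$ times $1$, $-1$ and $2$ respectively. This proves (ii),
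and also
\[
Q=\frac{A+o(1)}{s\xi}-\frac{Bs}{\xi^2}+\Psi_1\bbP(\calT),\qquad
0\le\Psi_1\le Ce^{-s/2},
\]
which gives the rest of (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
The loss formula follows from Lemma~\ref{lem:expansion}(ii), since
$\theta_+^\nu\le\xi^{-2}$. For $s>0$ the prediction is the argmax of $\bfp$. An
error requires $e^{-g_2}+Ne^{-g_3}\ge1$, which defines a subset of
$\{0<g_2<g_3\}$ of finite area. As $g_4\to\infty$, the error indicator tends
almost everywhere to that of $\{c_2=c_3\ne c_1,\ m>0\}$. Apply
Lemma~\ref{lem:ties} and \eqref{eq:area} with $h=1$, for which the integral is
$\pi^2/12$.
\end{proof}

\subsection{Evolution of the Three Parameters}

\begin{lemma}[Barrier]\label{lem:barrier}
Let $a_t\ge0$ be nondecreasing and let $x_t$ have bounded increments. Suppose
that $\Delta x_t\le0$ whenever $t\ge t_1$ and $x_t\ge a_t$. Then
$x_t\le a_t+O(1)$.
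\end{lemma}

\begin{proof}
By induction, $x_t\le\max\{x_{t_1},\,a_t+\sup_\tau|\Delta x_\tau|\}$ for
$t\ge t_1$.
\end{proof}

\begin{lemma}[Frozen phase]\label{lem:frozen}
Suppose $\gamma_t=0$ for all $t$. Then $\xi\ge0$ at every step, $r\to\infty$,
$z=o(r^{1-\alpha})$, and $L_t-L_{t+1}\ge\frac18\|\Delta\W\|_F^2$.
\end{lemma}

\begin{proof}
Here $s=1$.

\emph{Descent.} Along a direction $(\dot\xi_1,\dot\xi_2)$, the derivatives of
the scores lie in an interval of length $\omega=2|\dot\xi_1|+|\dot\xi_2|$. The
first and second derivatives of the attention vector then have $\ell_1$ norm at
most $\omega/2$ and $\omega^2/2$. Hence $|\dot L|\le\omega/2$ and
$|\ddot L|\le\frac34\omega^2\le\frac74(d\dot\xi_1^2+\dot\xi_2^2)$. Since
$\eta\le1$, we obtain the stated decrease, and also
$|\Delta\xi|,|\Delta\xi_2|\le\frac12$.

\emph{Signs of the derivatives.} Let $\xi\ge0$, so that $q_1\ge q_j$ for
$j\ge1$. The loss averaged over labels is the convex function
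\[
\Phi(q_1,\dots,q_N)=\E_c\lse\Big(\sum_{j\ge1}q_j\bfu_{c_j}\Big)
-\frac{K-1}Kq_1 .
\]
Let $\chi_j$ be the derivative of the first term in $q_j$. It vanishes at
$q_j=0$, because $\bfu_{c_j}$ is centered and independent of the other labels,
and its own derivative in $q_j$ lies in $[0,\frac14]$. So $0\le\chi_j\le q_j/4$,
and
\[
Y:=\frac{K-1}Kq_1-\sum_{j\ge1}q_j\chi_j\in[q_1/4,\,1].
\]
Differentiating the attention weights gives
\[
G=\E[q_0Y],\qquad
H=\E\Big[q_0U_1Y+\sum_{j\ge2}q_j(U_1-U_j)(Y+\chi_j)\Big]>0 .
\]
We have $q_0\le e^z$ and $q_j=q_1e^{-\xi(U_1-U_j)}$, and $q_1\ge1/(N+1)$ if
$z\le0$. The density of $U_1-U_2$ is bounded and has a positive limit at zero.
It follows that
\begin{equation}\label{eq:frozen}
\tfrac14\E[q_0q_1]\le G\le e^z,\qquad H\le2G+\frac C{\xi^2},\qquad
H\ge\frac c{(1+\xi)^2}\ \text{ if }z\le0,
\end{equation}
with constants depending only on $N$ and $d$.

\emph{Divergence.} We claim that $\xi\ge0$ and $\xi_2\ge\sigma$ at every step.
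Assume this at the current step. Then $\Delta\xi_2>0$. If $\xi\le1$, then
$z\le2-\sigma$, and \eqref{eq:frozen} gives $H>2G$ once $\sigma_0$ is large, so
$\xi$ increases. If $\xi>1$, one step cannot make it negative. This proves the
claim. Put $y=d\xi+2\xi_2$, so that $y\asymp r$ and $\Delta y=\eta H>0$. If $y$
were bounded, the iterates would stay in a compact set on which $H\ge c$, a
contradiction. Thus $y\uparrow\infty$.

\emph{The query score.} Fix $\varepsilon>0$ and let $t$ be large. If
$z\le-\varepsilon y^{1-\alpha}$, then \eqref{eq:frozen} and $\xi\le y$ give
$G=o(H)$, so $\Delta z>0$.

Suppose instead that $z\ge\varepsilon y^{1-\alpha}$. Then $\xi>z/2$ is large and
$\theta\ge\varepsilon\xi^{-\alpha}$. Convexity gives
$\Phi\le\Phi(\zero)-Y=\log K-Y$, so $L_0<\log K$. Since the logits sum to zero,
also $\Phi\ge\log K-q_1$. By descent, $\E q_1\ge\log K-L_0>0$ at every step. On
the other hand, $q_1\le e^{\xi(U_1-\theta)}$ implies
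\[
\E q_1\le\bbP(U_1>\theta-\xi^{-1/2})+e^{-\sqrt\xi}.
\]
Hence $\theta\le2-c$. We have $q_0q_1\ge c$ on $\{0\le g_0\le1\}$, so
Lemma~\ref{lem:density} and \eqref{eq:frozen} give
$G\ge c\,\theta^{\nu-1}/\xi\ge c_\varepsilon\xi^{-1-\alpha(\nu-1)}$. By
\eqref{eq:alpha}, $2H-(d+4)G\le C\xi^{-2}-dG<0$, so $\Delta z<0$.
Lemma~\ref{lem:barrier}, applied to $z$ and $-z$, gives
$|z|\le\varepsilon y^{1-\alpha}+O(1)$.
\end{proof}

\begin{lemma}[Invariant region]\label{lem:region}
For large $r_0$, the region
\[
\calR=\big\{\xi>0,\ \ r\ge r_0,\ \ |z|\le r^{1-\alpha},\ \
\tfrac12\le s\le2\sqrt{Ar/B}\big\}
\]
is preserved by every step with $\gamma_t\in[0,1]$. Along a trajectory that
enters $\calR$, we have $\xi\sim r$, $\xi_2/\xi\to2$ and
\begin{equation}\label{eq:growth}
\Delta(r^2)\sim\frac{2\eta P}{d+4},\qquad ct^{2/7}\le r\le Ct^{1/3}.
\end{equation}
If in addition $P=O(\xi^{-\beta})$ for some $\beta\in[1,\frac32]$, then
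$\theta_+^\nu=o(\xi^{-\beta})$.
\end{lemma}

\begin{proof}
On $\calR$ we have $|\xi-r|\le|z|$, so Lemma~\ref{lem:expansion} applies. Both
$G$ and $H=P/\xi+\theta G$ are $O(\xi^{-7/4})$, while $P\ge c\xi^{-3/2}$. By
\eqref{eq:norm}, $r$ increases and satisfies the first part of
\eqref{eq:growth}. The increments of $\xi,z,r,s$ and $s^2$ are bounded.

Suppose $P=O(\xi^{-\beta})$ and $z\ge\frac12r^{1-\alpha\beta}$. By
\eqref{eq:alpha}, $z\ge2\lambda$ and $\alpha\beta(\nu-1)<\beta\le\frac32$.
Lemma~\ref{lem:expansion}(iii) then gives $G\ge c\xi^{-1-\alpha\beta(\nu-1)}$.
So $H=P/\xi+\theta G=o(G)$, and $\Delta z<0$. This always applies with
$\beta=1$. If instead $z\le-\frac12r^{1-\alpha}$, then $G=O(\xi^{-8})$ and
$H\ge c\xi^{-5/2}$, so $\Delta z>0$.

By Lemma~\ref{lem:expansion}(i), $\Delta s\ge0$ if $s\le\frac12\sqrt{Ar/B}$, and
$\Delta s\le0$ if $s\ge\frac32\sqrt{Ar/B}$. Since increments are bounded and $r$
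increases, $\calR$ is invariant when $r_0$ is large.

From $cr^{-3/2}\le P\le C/r$ we get $\Delta(r^{7/2})\ge c$ and
$\Delta(r^3)\le C$, which prove the bounds on $r$. Then $z=o(r)$ gives
$\xi\sim r$ and $\xi_2/\xi\to2$. For the last claim, Lemma~\ref{lem:barrier}
gives $\theta_+=O(\xi^{-\alpha\beta})$, and $\alpha\nu>1$.
\end{proof}

\subsection{Growth Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:frozen}, the frozen-value trajectory lies in the interior of
$\calR$ at some step $t_0$. The iterate at that step depends continuously on
$\gamma_0,\dots,\gamma_{t_0-1}$. It therefore lies in $\calR$ whenever these are
at most a sufficiently small $\gamma_*$. Lemmas~\ref{lem:region}
and~\ref{lem:scaling} give the claims common to all cases.

\emph{(a)} Here $P\sim A_1/r$, so \eqref{eq:growth} gives
$\Delta(r^3)\to3A_1\eta/(d+4)$. The loss formula follows from
Lemma~\ref{lem:expansion}(ii) and Lemma~\ref{lem:region} with $\beta=1$.

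\emph{(b)} Put $x_t=s^2-Ar/B$, fix $\varepsilon>0$, and let $t$ be large. If
$x_t\ge\varepsilon r$, then $Q<0$, so $\Delta x_t<0$. If
$x_t\le-\varepsilon r$, then $\Delta(s^2)\ge c_\varepsilon\gamma_tP$, while
$\Delta r\le CP/r$. Since $\gamma_tr\ge c\gamma_tt^{2/7}\to\infty$, we get
$\Delta x_t>0$. Lemma~\ref{lem:barrier} shows that $x_t=o(r)$, that is,
$s\sim\sqrt{Ar/B}$. Consequently $P\sim3\sqrt{AB}\,r^{-3/2}$, and
\[
\Delta(r^{7/2})\sim\tfrac74r^{3/2}\Delta(r^2)
\to\frac{21\sqrt{AB}\,\eta}{2(d+4)}.
\]
The loss formula follows as in (a), with $\beta=\frac32$.

\emph{(c)} Put $v=(2+b)/8$ and $w=(2-3b)/8$. Then $0<w<\frac17$, $3v=1-w$ and
$3w=1-b-v$. For $t$ beyond a large $t_1$, Lemma~\ref{lem:expansion}(i),
\eqref{eq:updates} and \eqref{eq:growth} give
\[
\Delta(r^3)\asymp\frac1s,\qquad
\Delta(s^3)\ge\frac{c\,t^{-b}}r\ \text{ if }s^2\le\frac{Ar}{2B},\qquad
\Delta(s^3)\le\frac{C\,t^{-b}}r\ \text{ if }s\ge4\log t .
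\]
Fix $T\ge t_1$. Let $M_-$ and $M_+$ be the minimum and maximum of
$\{1\}\cup\{s_t/t^w:t_1\le t\le T\}$. The constants below do not depend on $T$.
Summing the first relation gives
\[
cM_+^{-1/3}t^v\le r_t\le CM_-^{-1/3}t^v\qquad(t_1\le t\le T).
\]
Given such a $t$, let $\tau\le t$ be the last index that equals $t_1$ or directly
follows an index with $s^2>Ar/(2B)$. By \eqref{eq:growth},
$s_\tau\ge c\tau^{1/7}\ge c\tau^w$. Summing the second relation from $\tau$
gives
\[
s_t^3\ge c\tau^{3w}+cM_-^{1/3}(t^{3w}-\tau^{3w})\ge cM_-^{1/3}t^{3w}.
\]
Thus $M_-\ge\min\{1,cM_-^{1/9}\}$, so $M_-\ge c$. In the same way, sum the third
relation over the steps since its hypothesis last failed, or since $t_1$. This
gives $s_t^3\le C\log^3t+CM_+^{1/3}t^{3w}$, so $M_+\le C$.

Therefore $s\asymp t^w$ and $r\asymp t^v$. Lemma~\ref{lem:expansion}(ii) and
Lemma~\ref{lem:region} with $\beta=1+w/v\in(1,\frac32)$ give
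$L_t\asymp t^{-v-w}$, and we have $\Err_t\asymp t^{-2v}$.
\end{proof}

\begin{lemma}[Sufficient decrease]\label{lem:descent}
Condition \eqref{eq:descent} holds with $\calL_t=L_t-\phi(1)$ in case (a) of
Theorem~\ref{thm:main}, and with $\calL_t=L_t$ in cases (b) and (c).
\end{lemma}

\begin{proof}
Case (a) is part of Lemma~\ref{lem:frozen}. In the other cases, put
$\epsilon=s\|\Delta\W\|_F+|\Delta s|$, which is bounded. Along one step, the
first and second derivatives of the logits are $O(\epsilon)$ and
$O(\epsilon^2)$. The gradient and Hessian of a prompt's cross entropy in $\bell$
are bounded by a constant times that cross entropy. So each prompt's loss
changes by a bounded factor during the step, and Taylor's formula gives
\[
L_{t+1}-L_t\le-\|\Delta\W\|_F^2-(\Delta s)^2+CL_t\epsilon^2 .
\]
Since $s^2L_t\asymp s/\xi\to0$, the last term is eventually at most half the
magnitude of the first two.
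\end{proof}

\section{Lower Bounds and Argmax Classification}

We clear the softmax denominator so that a logit difference becomes a sum over
tokens. This is a standard first step in lower bounds for attention
\citep[see, e.g.,][]{hsu}. We then use a pigeonhole argument to find near ties
among the terms of that sum. Examples are no longer sorted.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the query. By the block form of $\W$, an example $(\bfx,k)$ has
score $\ip{\bfv}{\bfx}+b_k$ for some $b_k$, where
$\|\bfv\|\le\sqrt2\|\W\|_F$. Let $Z$ be the softmax denominator and $Z_0$ the
query's term in it. Then $Z(\ell_1-\ell_2)$ is a sum over tokens. Changing the
label of an example at $\bfx$ from $2$ to $1$ changes this sum by
\[
R(\bfx)=e^{\ip{\bfv}{\bfx}}\psi(\bfx)
\]
for an affine function $\psi$.

For $I\subseteq[N]$ containing $i^*$, consider two labelings. The first has
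class $1$ on $I$ and class $2$ elsewhere, and the second exchanges the classes.
Each has probability $K^{-N}$. Let $Z',Z''$ be their denominators. Let $\mu'$ be
$\ell_1-\ell_2$ under the first, and $\mu''$ be $\ell_2-\ell_1$ under the
second. Then
\begin{equation}\label{eq:swap}
Z'\mu'+Z''\mu''=\sum_{j\in I}R(\bfx_j)-\sum_{j\notin I}R(\bfx_j).
\end{equation}
A labeling with logit difference $\mu$ has loss at least $\log(1+e^{-\mu})$, and
it is misclassified if $\mu<0$.

Let $M$ be the maximum of $|\psi|$ on the sphere. There is a cap $\Omega$ of
angular radius $\pi/3$ on which either $\psi\le0$, or $0<M/2\le\psi\le M$. In
the first case, take all examples in $\Omega$ and $I=[N]$. By \eqref{eq:swap}
and the tie rule, one of the labelings is misclassified and has loss at least
$\log2$. Both conditional quantities are then at least a constant.

In the second case take $I=\{i^*\}$, and partition $\Omega$ into bins
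\[
\Omega_n=\{\bfx\in\Omega:R_n\le R(\bfx)<\tfrac32R_n\},\qquad
R_n=(3/2)^n,\quad n\in\mathbb Z .
\]
At most $C(1+\|\bfv\|)$ bins are nonempty. Let $\omega_n$ be the measure of
$\Omega_n$ and $\bar\omega_n=\sum_{l\le n}\omega_l$. Put
\[
\bar Z_n=Z_0+3Ne^{\max\{b_1,b_2\}}R_n/M,\qquad S_n=R_n/\bar Z_n .
\]
If all examples lie in bins of index at most $n$, then $Z',Z''\le\bar Z_n$. If
$i^*$ and another example lie in $\Omega_n$, then $Z',Z''\ge\bar Z_n/(3N)$,
because these two examples carry different labels.

\emph{Three-way ties.} Suppose $\bfx_1,\bfx_2,\bfx_3\in\Omega_n$ and all other
examples lie in bins of index at most $n$. These events are disjoint for
different $n$ and have probability $\omega_n^3\bar\omega_n^{N-3}$. Whichever
example is $i^*$, the right side of \eqref{eq:swap} is at most $-R_n/2$. One
labeling thus has $\mu\le-S_n/4$. It is misclassified and has loss at least
$c(1+S_n)$.

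\emph{Two-way ties.} Suppose $\bfx_1,\bfx_2\in\Omega_n$ with
$|R(\bfx_1)-R(\bfx_2)|\le\bar Z_n$, and all other examples lie in bins of index
at most $n$. These events are again disjoint. Split $[R_n,\frac32R_n)$ into at
most $1+S_n$ intervals of length at most $\bar Z_n$. By Cauchy--Schwarz, the
event has probability at least $\omega_n^2\bar\omega_n^{N-2}/(1+S_n)$. If
$i^*\notin\{1,2\}$, the right side of \eqref{eq:swap} is negative. Otherwise it
is at most $\bar Z_n$, and one labeling has $\mu\le3N/2$. In both cases some
labeling has loss at least $c$.

\emph{Summation.} The conditional error is at least
$c\sum_n\omega_n^3\bar\omega_n^{N-3}$. Averaging our two bounds, the conditional
loss is at least
\[
c\sum_n\Big[\omega_n^3\bar\omega_n^{N-3}(1+S_n)
+\frac{\omega_n^2\bar\omega_n^{N-2}}{1+S_n}\Big]
\ge2c\sum_n\omega_n^{5/2}\bar\omega_n^{N-5/2}.
\]
The bins for which $\bar\omega_n$ is at least half the measure of $\Omega$ carry
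at least half of that measure. H\"older's inequality on these bins gives
$\sum_n\omega_n^k\bar\omega_n^{N-k}\ge c(1+\|\bfv\|)^{1-k}$ for
$k\in\{\frac52,3\}$. This proves \eqref{eq:lower}.

Now assume \eqref{eq:descent} and $\calL_t=O(t^{-a})$. By Cauchy--Schwarz,
\[
\sum_{t=T}^{2T-1}\|\W^{t+1}-\W^t\|_F\le\sqrt{CT\calL_T}=O(T^{(1-a)/2}).
\]
Summing over dyadic $T$ gives $\|\W^t\|_F=O(t^{(1-a)/2})$, and (a) follows from
\eqref{eq:lower}. If $\calL_t=L_t=o(t^{-3/7})$, the same bound gives
$\|\W^t\|_F=O(t^{2/7})$. Then \eqref{eq:lower} gives $L_t=\Omega(t^{-3/7})$, a
contradiction. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Let $\xi,s>0$. On a $\delta$-separated prompt, the total attention on other
classes is at most $(N-1)e^{-\xi\delta/2}$ times the attention on $i^*$. For
$\delta\le4$, equality holds when $\bfx_{i^*}=\bfx_{N+1}$ and the remaining
examples lie at squared distance $\delta$ and share one wrong label. So all
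$\delta$-separated prompts are classified correctly if $\xi>2\log(N-1)/\delta$,
and some prompt is misclassified if $\xi<2\log(N-1)/\delta$. It remains to
invert the asymptotics of $\xi_1^t$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Auxiliary Sphere-Geometry Results}\label{app:geometry}

Recall that $U_1>\dots>U_N$ are the order statistics of $N$ independent draws
from $f$, and that $\nu=N(d-1)/2$.

\begin{lemma}[Densities]\label{lem:density}
The density of $U_1$ is at most $Cu^{\nu-1}$ on $(0,2)$, and at least
$c_\varepsilon u^{\nu-1}$ on $(0,2-\varepsilon)$. For $k\in\{2,3\}$, the joint
density of $(U_1,U_1-U_2,\dots,U_1-U_k)$ is bounded. The density of $U_1-U_2$
tends to $\rho_2$ at zero.
\end{lemma}

\begin{proof}
The density of $U_1$ is $NfF^{N-1}$, and $F(u)\asymp u^{(d-1)/2}$ on $(0,2)$.
For $0<a_2<\dots<a_k<u$, the joint density is
\begin{equation}\label{eq:joint}
\frac{N!}{(N-k)!}\,f(u)\,F(u-a_k)^{N-k}\prod_{j=2}^kf(u-a_j).
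\end{equation}
Since $d\ge3$, the function $f$ is bounded and continuous on $(0,2)$. The claims
follow, the last by dominated convergence.
\end{proof}

\begin{lemma}[Near ties]\label{lem:ties}
Let $k\in\{2,3\}$, $\xi\to\infty$, $\vartheta\to0$ and $g_j=\xi(U_1-U_j)$. Let
$X_\xi$ be functions of the scaled gaps and labels, dominated by a fixed
integrable function of $(g_2,\dots,g_k)$ on the cone
$\mathcal C=\{0<g_2<\dots<g_k\}$. Suppose that, for all labels and almost every
point of $\mathcal C$, we have $X_\xi\to X_\infty$ as $\xi\to\infty$ and, if
$N>k$, $g_{k+1}\to\infty$. Then
\[
\xi^{k-1}\,\E[X_\xi;\,U_1>\vartheta]\to\rho_k\int_{\mathcal C}\E_cX_\infty .
\]
\end{lemma}

\begin{proof}
Substitute $a_j=g_j/\xi$ in \eqref{eq:joint}. For fixed $u$ and $g_2,\dots,g_k$,
that expression tends to $\frac{N!}{(N-k)!}f(u)^kF(u)^{N-k}$. Conditionally on
these values, the remaining examples are independent draws from $f$ restricted
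to $(0,u-g_k/\xi)$, so $g_{k+1}\to\infty$ in probability. Dominated convergence
completes the proof.
\end{proof}

\end{document}
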